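# How Stable Can a Rule Set Be? The Minimax Dice–Sørensen Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a rule learning algorithm can be measured by the Dice–Sørensen overlap between the lists it extracts from two independent samples. The existing theory of SIRUS studies this overlap for a fixed distribution as the sample grows. We ask how much overlap any algorithm can guarantee at a given sample size, over all distributions for which some rule has a strong effect, if it gets no credit for useless rules. For $N$ linearly independent candidate rules and large samples, the answer lies between $4/(6+\log_2N)$ and $4/(2+\log_2N)$. The upper bound holds at every sample size, with no restriction on list length. The lower bound is attained by a data-driven threshold, from a sample of size polylogarithmic in $N$. We also show that an optimal algorithm must return lists of highly variable length, and we find the exact large-sample minimax value of the related Ochiai index.

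## 1 Introduction

An engineer who acts on a list of rules expects that a second batch of data would have produced much the same list. Bénard et al. (2021a) therefore count stability, with simplicity and predictivity, among the requirements for interpretability. Their algorithm SIRUS restricts splits to quantiles, so that only finitely many rules can occur, and keeps the rules that appear often in a random forest. They compare the lists $A$ and $A'$ from two independent runs through

$$D(A,A')=\frac{2|A\cap A'|}{|A|+|A'|}.$$

Their main stability result says that $D(A,A')$ tends to one for a fixed distribution, provided the frequency threshold avoids a finite set which depends on that distribution.

The engineer does not know the distribution. Is there a sample size at which high stability is guaranteed, for SIRUS or for some other algorithm?

Two candidate rules already show an obstruction. Move continuously from a population where only the first rule matters to one where only the second does. For a sensible algorithm, the probability of returning the first rule alone passes through $1/2$. At that point, with probability $1/2$ exactly one of two runs returns this list, so $\mathbb E D(A,A')\le \frac12+\frac12\cdot\frac23=\frac56$. With many rules the answer is much less clear, because long lists can absorb disagreements.

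We show that with $N$ linearly independent candidate rules, the best guarantee in large samples is

$$\frac{4}{\log_2N+O(1)},$$

where the $O(1)$ term lies between $2$ and $6$. For example, the SECOM case study of Bénard et al. has $590$ inputs cut at their deciles, which gives $5310$ rules with one split. For this dictionary, no amount of data allows a guarantee above $0.28$, and $0.21$ is attainable.

The logarithm has a simple interpretation. An algorithm can make its two lists almost nested, but it cannot always make them end at the same place. In the worst case, the length is spread over all $\log_2N$ dyadic scales. The main work is to prove that lists which are not nested cannot improve even the leading constant.

Section 2 discusses earlier work. Section 3 gives the framework and the algorithm, Section 4 states the results, and Section 5 concludes. Complete proofs are in the appendices.

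## 2 Related Work

The stability theorems for SIRUS, in classification and regression (Bénard et al., 2021a,b), are pointwise in the distribution. The closest statistical work on limits for arbitrary algorithms is by Sun and Melikechi (2026). They bound the stability index of Nogueira et al. (2018) for feature selectors that meet a type I error and a power requirement for each feature, and they relate that index to $D$ for lists of fixed length. Their bounds come from testing inequalities. In their Gaussian model, the forced instability disappears once the effect to be detected is many standard errors from zero. Our bound persists at every sample size and requires no particular rule to be detected.

In learning theory, Impagliazzo et al. (2022) obtain identical outputs with high probability by letting two runs share a random seed. The definition of stability used for SIRUS has independent seeds. In that setting, Chase et al. (2023, 2024) and Dixon et al. (2023) use topological theorems to bound the probability of identical outputs, or the number of likely outputs. We take from them the idea of locating a hard distribution by a fixed-point argument. Their bounds do not control $D$, since distinct lists can have overlap close to one. Hopkins et al. (2025) allow approximate agreement between classifiers, and show that a certain constant level of agreement is impossible without shared randomness. To our knowledge, even the order of the minimax Dice index has not been determined before.

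Our choice of threshold adapts the region-growing argument from graph algorithms (Awerbuch, 1985; Leighton and Rao, 1999). Its analysis uses the representation of a convex kernel as a mixture of triangular kernels (Pólya, 1949).

## 3 Rule Selection Algorithm

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)\in\mathbb R^p\times\{0,1\}$, with law $P$. As in Bénard et al. (2021a), all laws considered give $\mathbf X$ a positive density, with continuous, bounded and positive marginal densities. We write $[k]=\{1,\dots,k\}$ and $L_k=\sum_{i\le k}1/i$.

**Rules.** Fix $q\ge2$. A split $(j,r,s)$, with $j\in[p]$ and $r\in[q-1]$, requires $X^{(j)}$ to be below its $r$-th $q$-quantile if $s=\mathrm L$, and at or above it if $s=\mathrm R$. A path $\mathscr P$ is a nonempty set of splits. It defines a hyperrectangle $H^\star(\mathscr P)$, which becomes $\hat H_n(\mathscr P)$ when the $r$-th quantile is replaced by the order statistic of rank $\lceil nr/q\rceil$. The associated rule reports the probability of $Y=1$ inside and outside the hyperrectangle. Its *effect* is

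$$e_P(\mathscr P)=\operatorname{Cov}\big(Y,\mathbf 1_{\mathbf X\in H^\star(\mathscr P)}\big).$$

A path is *void* if its effect is zero. Its rule then makes the same prediction almost everywhere in the population.

**Dictionaries.** A dictionary $\mathcal A$ is a set of $N\ge2$ paths, each with at most $d$ splits. The quantiles divide each axis into $q$ bins, so the indicator of a path is a function on $[q]^p$. The dictionary is *free* if these $N$ functions and the constant function are linearly independent. Linear dependence is the redundancy that the post-treatment of SIRUS removes.

The basic free dictionary is $\mathcal A_1$, which consists of the $p(q-1)$ single left splits and represents all rules of depth one. More generally, the paths made of left splits on at most $d$ distinct variables form a free dictionary.

**Stability.** An algorithm maps the sample and an independent seed to a list $A\subset\mathcal A$. Let $A'$ be an independent copy of $A$, and set $D(\emptyset,\emptyset)=1$.

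A list fixed in advance is perfectly stable, so useless output must be discounted. Let $F_P(A)$ be the proportion of void paths in $A$, with $F_P(\emptyset)=1$. The *net stability* is

$$\mathcal S(P)=\mathbb E\,D(A,A')-\mathbb E\,F_P(A).$$

For $0<\varepsilon\le1/4$, let $\mathcal M_\varepsilon$ be the set of laws with $\max_{\mathscr P\in\mathcal A}|e_P(\mathscr P)|\ge\varepsilon$. Under each such law there is a rule worth reporting. We study

$$\mathcal S_n^\star=\sup_{\text{algorithms}}\ \inf_{P\in\mathcal M_\varepsilon}\mathcal S(P).$$

**Rule selection.** The following algorithm tries $m$ thresholds. It keeps the one at which lowering the threshold lengthens the list by the smallest factor.

> **Algorithm 1** (parameters $\varepsilon$ and $m$; put $\zeta=\varepsilon/(4m)$).
>
> 1. For each $\mathscr P\in\mathcal A$, compute $\hat e(\mathscr P)=\frac1n\sum_i(Y_i-\bar Y)\mathbf 1_{\mathbf X_i\in\hat H_n(\mathscr P)}$.
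> 2. For $l=0,\dots,m$, let $A_l=\{\mathscr P:|\hat e(\mathscr P)|\ge\varepsilon-(2l+1)\zeta\}$.
> 3. If $A_0$ is empty, return it. Otherwise return $A_l$ for the first $l\in\{0,\dots,m-1\}$ that minimizes $|A_{l+1}|/|A_l|$.

## 4 Theoretical Analysis of Stability

Our main upper bound uses two assumptions.

- **(H1)** The dictionary $\mathcal A$ is free.
- **(H2)** $\varepsilon<\varepsilon_0(\mathcal A)$, where $\varepsilon_0(\mathcal A)>0$ is given by Lemma 1. For $\mathcal A_1$ one can take $\varepsilon_0=1/(2q)$, whatever the dimension.

**Minimax stability.** The first result applies to every algorithm.

**Theorem 1.** *Under (H1) and (H2), for every $n\ge1$,*

$$\mathcal S_n^\star\le\frac{4\ln2}{1+L_N}\le\frac4{2+\log_2N}.$$

In particular, an algorithm with $\mathbb E F_P(A)\le\alpha$ throughout $\mathcal M_\varepsilon$ has worst-case expected Dice index at most $\alpha+4/(2+\log_2N)$.

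The hard distribution depends on the algorithm and on $n$. Dependence on $n$ is unavoidable: thresholding $|\hat e|$ at $n^{-1/4}$ recovers the non-void paths with probability tending to one (Lemma 5), and so gives $\mathcal S(P)\to1$ for each fixed $P\in\mathcal M_\varepsilon$.

**Theorem 2.** *Let $\mathcal A$ be any dictionary, $m\ge\log_2N$ an integer, $\delta\in(0,1)$, and*

$$n\ge\frac{8(2d+3)^2m^2}{\varepsilon^2}\ln\frac{2(d+3)N}{\delta}.$$

*For every $P\in\mathcal M_\varepsilon$, with probability at least $1-\delta$, Algorithm 1 returns all paths with $|e_P|\ge\varepsilon$ and none with $|e_P|<\varepsilon/2$. Moreover,*

$$\mathcal S(P)\ge\Big(1-\frac{\log_2N}{m}\Big)\frac4{5.14+\log_2N}-3\delta.$$

**Corollary 1.** *There is a constant $C_d$, depending only on $d$, such that under (H1) and (H2), for $n\ge C_d\,\varepsilon^{-2}(\log_2N)^5$,*

$$\frac4{6+\log_2N}\le\mathcal S_n^\star\le\frac4{2+\log_2N}.$$

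*The lower bound needs neither assumption.*

**List length.** Algorithm 1 may return lists of very different lengths on two samples. Every algorithm that approaches the optimum must do so. Write $\ell=\max(|A|,1)$ and $\ell'=\max(|A'|,1)$.

**Theorem 3.** *Assume (H1) and (H2). For any algorithm and any $n$, let $\kappa=\sup_{P\in\mathcal M_\varepsilon}\mathbb E[\ell/\ell']$. Then*

$$\inf_{P\in\mathcal M_\varepsilon}\mathcal S(P)\le2\sqrt{\kappa/N}.$$

Thus a guarantee of order $1/\log N$ forces $\kappa$ to be at least of order $N/\log^2N$. If the length is reproducible up to a constant factor, the guarantee is $O(N^{-1/2})$, even when that length adapts to $P$. This covers SIRUS at depth one with a fixed frequency threshold $p_0$, which returns at most $1/p_0$ rules.

**Other indices and redundant dictionaries.** The Jaccard index lies between $D/2$ and $D$, so its minimax value has the same order. For the Ochiai index $O(A,A')=|A\cap A'|/\sqrt{|A||A'|}$, we obtain an exact answer. Give it the same values as $D$ when a list is empty, and let $\mathcal O_n^\star$ be the analogue of $\mathcal S_n^\star$. Put

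$$z_k=\sqrt k-\sqrt{k-1},\qquad Z_N=\sum_{k\le N}z_k^2\sim\tfrac14\ln N.$$

The same argument handles the full dictionary used by default in SIRUS, which is not free.

**Theorem 4.** *(a) Under (H1) and (H2), $\mathcal O_n^\star\le1/Z_N$ for every $n$, and $\mathcal O_n^\star\to1/Z_N$ as $n\to\infty$.*

*(b) Let $\mathcal A$ consist of all paths with at most two splits, with $p\ge2$ and $\varepsilon<1/(2q^2)$. For $n$ as in Corollary 1,*

$$\frac4{6+2\log_2(2pq)}\le\mathcal S_n^\star\le\frac{5.4}{3+\ln\big((p-1)(q-1)\big)}.$$

*The upper bound holds for every $n$.*

**Proofs.** The theorems are proved in Appendices A–C. Here we outline the first and derive the corollary.

*Sketch of proof of Theorem 1.* We index distributions by a simplex, so that rule $j$ is void on the face $x_j=0$. For each $k$, we consider a modified expected Dice index between the output and the fixed list $[k]$. The KKM lemma gives a point where these $N$ quantities have a common value $t$.

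Summing them with weights $1/k$ bounds $t$, but this does not suffice: two runs might resemble each other more than they resemble any $[k]$. The modification is chosen so that any such excess is offset by a loss in the weighted sum. This yields

$$\frac{\mathbb E D(A,A')}{t}+\frac{t(1+L_N)}{4\ln2}\le2,$$

and maximizing over $t$ gives the result.

*Proof of Corollary 1.* Let $\lambda=6+\log_2N$. Apply Theorem 2 with $m=\lceil2\lambda^2\rceil$ and $\delta=1/(3\lambda^2)$. Its sample size condition holds for a suitable $C_d$, and

$$\mathcal S(P)\ge\frac4\lambda\cdot\frac{\lambda-0.5}{\lambda-0.86}-\frac1{\lambda^2}\ge\frac4\lambda.$$

The upper bound is Theorem 1. ∎

## 5 Conclusion

For a fixed distribution, a rule set can become perfectly stable. Uniformly over distributions, the best attainable net stability with $N$ independent rules is asymptotic to $4/\log_2N$, and attaining it requires giving up a reproducible list length. High stability observed on a dataset therefore reflects the population as well as the method. The upper bound uses only a continuous family of laws with prescribed non-null items, so it also applies to variable selection and multiple testing wherever such a family exists.

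Two constants remain undetermined. For the full dictionary of depth two, we obtain only the order. For free dictionaries, we do not know whether nested lists are exactly optimal for the Dice index at each $N$, as they are for the Ochiai index.

## A Proof of Theorem 1

### A.1 Reduction to random sets

Let $\Delta_K=\{x\in[0,1]^K:\sum_jx_j=1\}$. A *test family* consists of disjoint nonempty blocks $\mathcal B_1,\dots,\mathcal B_K\subset\mathcal A$ and laws $P_x\in\mathcal M_\varepsilon$, $x\in\Delta_K$, such that:

- the map $x\mapsto P_x$ is continuous in total variation;
- the non-void paths under $P_x$ are exactly those in $\bigcup_{j:x_j>0}\mathcal B_j$.

The lemmas of this appendix are proved in Subsection A.3.

**Lemma 1.** *(a) For every free dictionary there is $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, there is a test family with $N$ singleton blocks. For $\mathcal A_1$, one can take $\varepsilon_0=1/(2q)$.*

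*(b) In the setting of Theorem 4(b), there is a test family with $(p-1)(q-1)$ blocks of four paths each.*

Fix a test family, an algorithm, and $\rho\in(0,1/K)$. From the output $A$ under $P_x$, form a *pruned list* $\tilde A$ as follows. Delete all paths outside the blocks, and keep each path of $A\cap\mathcal B_j$ independently with probability $\min(1,x_j/\rho)$. If nothing remains, draw $j$ with probability $x_j$ and return one fixed path of $\mathcal B_j$.

The law of $\tilde A$ is continuous in $x$. Moreover, $1\le|\tilde A|\le\ell$, and $\tilde A$ avoids $\mathcal B_j$ when $x_j=0$. Let $(A',\tilde A')$ be an independent copy of $(A,\tilde A)$.

**Lemma 2.** *For every algorithm and every $n$,*

$$\inf_{P\in\mathcal M_\varepsilon}\mathcal S(P)\le\liminf_{\rho\to0}\ \min_{x\in\Delta_K}\mathbb E_x\frac{2|\tilde A\cap\tilde A'|}{\ell+\ell'}.$$

*The same holds for the Ochiai index, with $\sqrt{\ell\ell'}$ in place of $(\ell+\ell')/2$.*

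**Lemma 3.** *Let $f_1,\dots,f_K$ be continuous real functions on $\Delta_K$. Suppose that, at each $x$, $\max_kf_k(x)$ is attained by an index $k$ with $x_k>0$. Then $f_1=\dots=f_K$ at some point.*

The core of the proof is a statement about random sets.

**Proposition 1.** *For each $x\in\Delta_N$, let $\nu_x$ be a probability distribution on the nonempty subsets of $\{j:x_j>0\}$, and suppose that $x\mapsto\nu_x$ is continuous. Then there is an $x$ at which independent draws $A,B$ from $\nu_x$ satisfy*

$$\mathbb E\,D(A,B)\le\frac{4\ln2}{1+L_N}.$$

To obtain Theorem 1, apply Proposition 1 to the pruned lists for the family of Lemma 1(a), and use Lemma 2 with $|\tilde A|\le\ell$. The second inequality of the theorem follows from $1+L_N\ge\frac32+\ln N\ge\ln(4N)$.

### A.2 Proof of Proposition 1

Write $c=4\ln2$, $a=|A|$, $b=|B|$, and $a\vee j=\max(a,j)$.

**Step 1: choice of the point.** For integers $j,k\ge1$ and real $u>0$, define

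$$g_j(u)=\mathbb E\left[\mathbf 1_{j\in A}\sqrt{\frac{a\vee j}{a}}\;\frac{2}{u+(a\vee j)}\right],\qquad G_k=\sum_{j\le k}g_j,\qquad G_0=0.$$

With $a$ in place of $a\vee j$, the quantity $G_k(k)$ would be $\mathbb E D(A,[k])$. Since $a\vee j\ge j$, the modified definition gives

$$g_j(u)\ge\frac{2j}{j+u}\,g_j(j)\qquad(u\ge j).\tag{1}$$

The functions $f_k=G_k(k)$, $k\in[N]$, are continuous in $x$, and $f_N>0$. If $x_k=0$, then $g_k=0$, so $f_k=G_{k-1}(k)\le f_{k-1}$, where $f_0=0$. Hence the smallest maximizing index has $x_k>0$. By Lemma 3, we can fix $x$ and $t>0$ such that

$$G_k(k)=t\qquad(1\le k\le N).\tag{2}$$

Set $\theta_k=kg_k(k)/t\ge0$. Relations (1) and (2) limit the growth of this sequence.

**Lemma 4.** *For $1\le k<N$,*

$$\theta_{k+1}-\theta_k\le\frac1{3k}\qquad\text{and}\qquad\frac{\theta_{k+1}+1/2}{\sqrt{k+1}}\le\frac{\theta_k+1/2}{\sqrt k}.$$

**Step 2: two expectations.** For a sequence of functions $\phi=(\phi_j)$ and a nonempty $B\subset[N]$, put

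$$\langle B,\phi\rangle=\sum_{j\in B}\sqrt{\frac{b\vee j}{b}}\;\phi_j(b\vee j).$$

Replacing $(a,b)$ by $(a\vee j,b\vee j)$ does not increase the ratio of the larger number to the smaller. It therefore does not decrease $2\sqrt{ab}/(a+b)$, which gives

$$\frac2{a+b}\le\sqrt{\frac{(a\vee j)(b\vee j)}{ab}}\;\frac{2}{(a\vee j)+(b\vee j)}.$$

Sum over $j\in A\cap B$ and use independence to get

$$\mathbb E D(A,B)\le\mathbb E\langle B,g\rangle.\tag{3}$$

Next, define the convergent series

$$w_j(u)=\sum_{k=j}^\infty\frac{2}{k(k+u)}.$$

Exchanging sums gives $\mathbb E\langle B,w\rangle=\sum_{k\ge1}G_k(k)/k$. For $k>N$ we have $G_k(k)=G_N(k)\ge t(N+1)/(k+1)$, because $a\vee j\ge1$. Together with (2), this yields

$$\mathbb E\langle B,w\rangle\ge tL_N+t\sum_{k>N}\frac{N+1}{k(k+1)}=t(1+L_N).\tag{4}$$

We need two further facts about $w$, both obtained by partial fractions. First,

$$\sum_{j\le b}w_j(b)=\sum_{k\ge1}\frac{2\min(k,b)}{k(k+b)}=4(L_{2b}-L_b)\le c.\tag{5}$$

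Second, $\beta_j:=jw_j(j)=2\sum_{k=j}^{2j-1}1/k$ decreases to $c/2$.

**Step 3: an exchange inequality.** Let $\psi_j=g_j/t+w_j/c$. We claim that

$$\langle B,\psi\rangle\le2\qquad\text{for every nonempty }B\subset[N].\tag{6}$$

By Lemma 4 and the behavior of $\beta_j$, the sequence

$$\sqrt j\,\psi_j(j)=\frac{\theta_j+1/2}{\sqrt j}+\frac{\beta_j/c-1/2}{\sqrt j}$$

is nonincreasing on $[N]$. So each $j\in B$ with $j>b$ contributes at most $\psi_b(b)$ to $\langle B,\psi\rangle$.

For $i\le b$, inequality (1) gives

$$\psi_i(b)\ge r_i:=\frac{2\theta_i}{i+b}+\frac{w_i(b)}c,$$

and $r_b=\psi_b(b)$. For $i<b$, Lemma 4 and $c<3$ give

$$r_i-r_{i+1}\ge\frac2{i+b}\Big(\theta_i-\theta_{i+1}+\frac1{ci}\Big)\ge0.$$

Thus $\psi_i(b)\ge\psi_b(b)$ for every $i\le b$.

The sets $B\setminus[b]$ and $[b]\setminus B$ have the same size, so replacing the first by the second cannot decrease $\langle B,\psi\rangle$. By (2) and (5),

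$$\langle B,\psi\rangle\le\sum_{j\le b}\psi_j(b)\le1+1,$$

which proves (6).

**Step 4: conclusion.** Take expectations in (6) and apply (3) and (4):

$$\frac{\mathbb E D(A,B)}t+\frac{t(1+L_N)}c\le2.$$

Hence $\mathbb E D(A,B)\le2t-t^2(1+L_N)/c\le c/(1+L_N)$. ∎

### A.3 Proofs of intermediate lemmas

*Proof of Lemma 1.* Put $\bar x=x/\max_jx_j$. In each construction below, the marginals of $\mathbf X$ are standard Gaussian, the paths in block $j$ have effect $\pm\varepsilon\bar x_j$, and all other paths are void. Continuity in total variation is immediate from the formulas.

(a) Let $\mathbf X$ be standard Gaussian, and let $I_1,\dots,I_N$ be the indicators of the paths. Every cell of $[q]^p$ has positive probability, so freeness makes their covariance matrix invertible. There are therefore bounded centered functions $J_1,\dots,J_N$ with $\mathbb E[J_jI_k]=\mathbf 1_{j=k}$. Set

$$P_x(Y=1\mid\mathbf X)=\frac12+\varepsilon\sum_j\bar x_jJ_j(\mathbf X).$$

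This is a probability if $\varepsilon<\varepsilon_0:=1/(2\sum_j\|J_j\|_\infty)$, and path $j$ has effect $\varepsilon\bar x_j$.

For $\mathcal A_1$, index the coordinates of $x$ by pairs $(j,r)$. Let $\chi_r$ equal $1$ on the $r$-th Gaussian bin, $-1$ on the next bin, and $0$ elsewhere. Its Gaussian integral is zero over the line, and is $\mathbf 1_{r=r'}/q$ over the first $r'$ bins. The function $\xi_j=\sum_r\bar x_{j,r}\chi_r$ satisfies $|\xi_j|\le1$. With $\varphi_p$ the standard Gaussian density, give $(\mathbf X,Y)$ the density

$$\tfrac12\varphi_p(\mathbf u)\prod_{j=1}^p\big(1+2q\varepsilon(2y-1)\xi_j(u_j)\big).$$

It is positive for $\varepsilon<1/(2q)$, $Y$ is a fair coin, and each $X^{(j)}$ is standard Gaussian. The effect of a path is $\frac12\mathbb E[(2Y-1)\mathbf 1_{\mathbf X\in H^\star}]$, which equals $\varepsilon\bar x_{j,r}$ for the split $(j,r,\mathrm L)$.

(b) Use only pairs $(j,r)$ with $j\ge2$, and the density

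$$\tfrac12\varphi_p(\mathbf u)\prod_{j=2}^p\big(1+2q^2\varepsilon(2y-1)\chi_1(u_1)\xi_j(u_j)\big).$$

It is positive, $Y$ is a fair coin independent of $X^{(1)}$, and the marginals are again standard Gaussian. Since $\chi_1(X^{(1)})$ has a symmetric law, $(X^{(2)},\dots,X^{(p)})$ is also independent of $Y$. A non-void path must therefore have the form $\{(1,r_1,s_1),(j,r,s)\}$ with $j\ge2$. Direct integration gives its effect as $\pm\varepsilon\bar x_{j,r}\mathbf 1_{r_1=1}$. Block $(j,r)$ consists of the four such paths with $r_1=1$. ∎

*Proof of Lemma 2.* Obtain $x^\rho$ from $x$ by setting the coordinates below $\rho$ to zero and renormalizing. Then $\|x-x^\rho\|_1\le2K\rho$. Write $F=F_{P_{x^\rho}}$, and let $V\subset A$ and $V'\subset A'$ be the sets of paths that are void under $P_{x^\rho}$.

Pruning at $x$ deletes only paths of this kind, so

$$|A\cap A'|\le|\tilde A\cap\tilde A'|+\sqrt{|V||V'|}.$$

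If both lists are nonempty, the arithmetic–geometric mean inequality gives

$$D(A,A')\le\frac{2|\tilde A\cap\tilde A'|}{\ell+\ell'}+\frac{F(A)+F(A')}2.$$

This remains true when a list is empty, by our conventions. Take expectations under $P_x$. Replacing $P_x$ by $P_{x^\rho}$ changes $\mathbb E[D(A,A')-F(A)]$ by at most $4n\,d_{\mathrm{TV}}(P_x,P_{x^\rho})$. By uniform continuity, this tends to zero uniformly in $x$ as $\rho\to0$, which proves the claim. For the Ochiai index, divide by $\sqrt{\ell\ell'}$ instead. ∎

*Proof of Lemma 3.* The KKM lemma (Knaster et al., 1929) states that closed sets $C_1,\dots,C_K\subset\Delta_K$ have a common point if every $x$ belongs to some $C_k$ with $x_k>0$. Apply it to $C_k=\{x:f_k(x)=\max_jf_j(x)\}$. ∎

*Proof of Lemma 4.* Write $\theta=\theta_k$. We first show that

$$G_{k-1}(k+1)\ge t\,\frac{k-\theta}{k+\theta}.\tag{7}$$

For $k=1$, both sides vanish because $\theta_1=1$. For $k\ge2$, the function $G=G_{k-1}$ is a nonzero, nonnegative combination of functions $u\mapsto1/(u+v)$ with $v\ge1$. Cauchy–Schwarz gives $GG''\ge2(G')^2$, so $1/G$ is concave. By (2), $G(k-1)=t$ and $G(k)=t(1-\theta/k)>0$. Substituting in $1/G(k+1)\le2/G(k)-1/G(k-1)$ proves (7).

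By (1), $g_k(k+1)\ge2t\theta/(2k+1)$. By (2), $g_{k+1}(k+1)=t-G_{k-1}(k+1)-g_k(k+1)$. Therefore

$$\theta_{k+1}\le(k+1)\Big(\frac{2\theta}{k+\theta}-\frac{2\theta}{2k+1}\Big),$$

that is,

$$\theta_{k+1}-\theta\le R:=\frac{\theta\big(3k+2-(4k+3)\theta\big)}{(k+\theta)(2k+1)}.$$

The inequality $R\le1/(3k)$ is equivalent to

$$3k(4k+3)\theta^2-(9k^2+4k-1)\theta+k(2k+1)\ge0.$$

This holds because the discriminant is $-15k^4-48k^3-38k^2-8k+1<0$.

Similarly, $R\le(\theta+1/2)/(2k+1)$ is equivalent to

$$8(k+1)\theta^2-(4k+3)\theta+k\ge0,$$

whose discriminant is $-16k^2-8k+9<0$. Hence

$$\frac{\theta_{k+1}+1/2}{\theta_k+1/2}\le\frac{2k+2}{2k+1}\le\sqrt{\frac{k+1}k}.\qquad∎$$

## B Proof of Theorem 2

We use a concentration bound and a bound for nested lists.

**Lemma 5.** *Let $\zeta,\delta\in(0,1)$. If $n\ge\frac{(2d+3)^2}{2\zeta^2}\ln\frac{2(d+3)N}\delta$, then $\max_{\mathcal A}|\hat e-e_P|\le\zeta$ with probability at least $1-\delta$.*

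**Lemma 6.** *If $a,a'$ are independent and identically distributed on $[N]$, then*

$$\mathbb E\frac{2\min(a,a')}{a+a'}\ge\frac4{5.14+\log_2N},\qquad\mathbb E\frac{\min(a,a')}{\sqrt{aa'}}\ge\frac1{Z_N}.$$

*Proof of Theorem 2.* Call a sample *good* if the event of Lemma 5 holds with $\zeta=\varepsilon/(4m)$. Define the deterministic sets $T_l=\{\mathscr P:|e_P(\mathscr P)|\ge\varepsilon-2l\zeta\}$. On a good sample,

$$T_l\subset A_l\subset T_{l+1}\qquad(0\le l\le m).$$

The output then lies between $T_0\ne\emptyset$ and $T_m$. This proves the first assertion and gives $\mathbb EF_P(A)\le\delta$. The $m$ ratios $|A_{l+1}|/|A_l|$ have product at most $N$, so the selected ratio is at most $N^{1/m}$.

Consider two good samples, with selected indices $l\le l'$ and output sizes $a,a'$. If $l<l'$, then $A_l\subset T_{l+1}\subset A'_{l'}$, so the outputs are nested. If $l=l'$, both outputs lie in $T_{l+1}\subset A_{l+1}\cap A'_{l+1}$, whose size is at most $N^{1/m}\min(a,a')$. In either case,

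$$|A\cap A'|\ge(2-N^{1/m})\min(a,a')\ge\Big(1-\frac{\log_2N}m\Big)\min(a,a'),\tag{8}$$

using $2^s\le1+s$ on $[0,1]$.

Both samples are good with probability at least $1-2\delta$. Conditionally on this event, $a$ and $a'$ remain independent and identically distributed. Lemma 6 and (8) now give the bound on $\mathcal S(P)$. ∎

### B.1 Proofs of intermediate lemmas

*Proof of Lemma 5.* Put $u=\zeta/(2d+3)$. The assumption on $n$ implies $u\ge1/n$. Consider $Y$, the variables $\mathbf 1_{\mathbf X\in H^\star}$ and $Y\mathbf 1_{\mathbf X\in H^\star}$ for each path, and the indicators of the population splits in these paths. There are at most $(d+3)N$ such variables. By Hoeffding's inequality, all their sample means are within $u$ of their expectations, except with probability at most $2(d+3)Ne^{-2nu^2}\le\delta$.

On this event, each empirical covariance computed with $H^\star$ is within $3u$ of $e_P$. Almost surely, the proportion of observations below an empirical $r$-th quantile is within $1/n$ of $r/q$. Since half-lines are nested, the empirical and population versions of a split disagree on a proportion at most $u+1/n\le2u$ of the sample. As $|Y_i-\bar Y|\le1$, replacing $H^\star$ by $\hat H_n$ changes the empirical covariance by at most $2du$. ∎

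*Proof of Lemma 6.* Let $U=\ln a$, $U'=\ln a'$ and $h(u)=2/(1+e^u)$. The first expectation is $\mathbb E h(|U-U'|)$. On $[0,\infty)$ we have $h''\ge0$ and

$$h(u)=\int_0^\infty(T-u)_+\,h''(T)\,dT.$$

The function $s\mapsto\mathbb P(s\le U\le s+T)$ has integral $T$ and vanishes outside $[-T,\ln N]$. By Cauchy–Schwarz,

$$\mathbb E(T-|U-U'|)_+=\int\mathbb P(s\le U\le s+T)^2\,ds\ge\frac{T^2}{T+\ln N}.$$

Integration by parts gives $\int_0^\infty T^2h''(T)\,dT=4\ln2=c$ and $\int_0^\infty T^3h''(T)\,dT=\pi^2$. Jensen's inequality for the density $T^2h''(T)/c$ therefore yields

$$\mathbb Eh(|U-U'|)\ge\frac c{\ln N+\pi^2/c}=\frac4{\log_2N+\pi^2/(4\ln^22)},$$

and $\pi^2/(4\ln^22)<5.14$.

The second expectation is $\|v\|_2^2$, where $v=\mathbb E[\mathbf 1_{[a]}/\sqrt a]\in\mathbb R^N$. Since $\sum_{k\le a}z_k=\sqrt a$, we have $\sum_kv_kz_k=1$. Cauchy–Schwarz gives $\|v\|_2^2\ge1/Z_N$. ∎

## C Proofs of Theorems 3 and 4

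*Proof of Theorem 3.* Use the test family of Lemma 1(a), and fix $\rho$. Let $\pi_j=\mathbb P_x(j\in\tilde A)$ and $s=\sqrt{\kappa/N}\le1$. Lemma 3, applied to $\pi_1,\pi_2/s,\dots,\pi_N/s$, gives a point where $\pi_j=s\pi_1$ for all $j\ge2$. At this point $Ns\pi_1\le\mathbb E|\tilde A|\le\mathbb E\ell$. By the arithmetic–geometric mean and Cauchy–Schwarz inequalities,

$$\mathbb E\frac{2|\tilde A\cap\tilde A'|}{\ell+\ell'}\le\sum_j\Big(\mathbb E\frac{\mathbf 1_{j\in\tilde A}}{\sqrt\ell}\Big)^2\le\sum_j\pi_j\,\mathbb E\frac{\mathbf 1_{j\in\tilde A}}{\ell}\le\pi_1\,\mathbb E\frac1\ell+s.$$

Since $\mathbb E\ell\cdot\mathbb E[1/\ell]\le\kappa$, the right side is at most $\kappa/(Ns)+s=2\sqrt{\kappa/N}$. Lemma 2 concludes the proof. ∎

*Proof of Theorem 4.* We first show that a test family with $K$ blocks, each of size at most $\mu$, gives

$$\mathcal S_n^\star\le\mathcal O_n^\star\le Z_\mu/Z_K.\tag{9}$$

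The first inequality follows from $D\le O$. For the second we use the sequence $(z_k)$, which is the familiar extremal example for approximating a nonnegative vector by a multiple of an indicator.

Fix $\rho$, and let $u_j$ be the Euclidean norm of the vector $\mathbb E_x\big[\mathbf 1_{\tilde A\cap\mathcal B_j}/|\tilde A|^{1/2}\big]$. Then $\mathbb E_xO(\tilde A,\tilde A')=\sum_ju_j^2$. The $u_j$ are continuous and not all zero, and $u_j=0$ when $x_j=0$. By Lemma 3, there is a point where $u_j=tz_j$ for all $j$ and some $t>0$.

Put $n_j=|\tilde A\cap\mathcal B_j|$ and $k_i=|\{j:n_j\ge i\}|$, so that $\sum_{i\le\mu}k_i=|\tilde A|$. Since $(z_j)$ is decreasing,

$$\sum_jz_j\sqrt{n_j}=\sum_{i\le\mu}z_i\sum_{j:n_j\ge i}z_j\le\sum_{i\le\mu}z_i\sqrt{k_i}\le\sqrt{Z_\mu|\tilde A|}.$$

Convexity of the norm gives $u_j\le\mathbb E\sqrt{n_j/|\tilde A|}$. Hence $tZ_K=\sum_jz_ju_j\le\sqrt{Z_\mu}$, and $\sum_ju_j^2=t^2Z_K\le Z_\mu/Z_K$. Lemma 2 now gives (9).

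(a) Lemma 1(a) and (9), with $\mu=1$, give the upper bound. By (8) and the second part of Lemma 6, Algorithm 1 has net Ochiai stability at least $\big(1-(\log_2N)/m\big)/Z_N-3\delta$ for $n$ as in Theorem 2. Let $n\to\infty$, and then $m\to\infty$ and $\delta\to0$.

(b) Apply (9) to the family of Lemma 1(b). We have $Z_4<1.35$. Also $z_1=1$ and $z_k^2\ge1/(4k)$, so $Z_K\ge(3+\ln K)/4$. This proves the upper bound. The lower bound follows from Corollary 1, since $N\le(2pq)^2$. ∎
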